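# The Limits of Completeness in Extensional Higher-Order Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order language $\mathcal H$ of Charalambidis, Handjopoulos, Rondogiannis and Wadge has a semantics based on algebraic lattices and a complete proof procedure. Its clauses may not name a predicate in an argument of the head. We determine how far this restriction can be lifted, under that semantics, for arguments that consist of a predicate constant applied to terms. If their types are built from the boolean type alone, a complete procedure still exists. For every other type there is a function-free program, with a single fact that violates the restriction, whose set of logical consequences is $\Pi^1_1$-complete. We also give a second-order program of $\mathcal H$ for which the ground atoms refuted by Clark's completion form a $\Pi^1_1$-hard set. Both bounds are caused by the algebraic lattices. When predicates range over all monotonic relations, we obtain complete procedures at all orders, both for negation as failure and for heads whose predicate arguments are distinct variables or contain no free predicate variables. One clause outside the latter class can make monotonic consequence as hard as second-order validity.

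## 1 Introduction

Higher-order logic with its standard semantics has no complete proof procedure, and yet a substantial part of it can serve as a programming language. Charalambidis, Handjopoulos, Rondogiannis and Wadge [CHRW13] define such a language, $\mathcal H$, in which predicates denote sets, and prove that a form of SLD-resolution is complete for it.

Two design decisions lie behind their theorem. The first is semantic. Types denote algebraic lattices, so a predicate that is true of a relation is already true of a finite part of it. We call this the *finitary semantics*. The second is syntactic and goes back to Wadge [Wad91]. The arguments of predicate type in the head of a clause must be distinct variables. Such clauses are called *definitional*. The example of a forbidden clause in [CHRW13] is:

```
profession(engineer).
```

This fact has an unproblematic extensional reading: the set denoted by `engineer` has the property denoted by `profession`. It has no minimum model (Example 3.4). But disjunctive programs also lack minimum models, and they have complete proof procedures. One may therefore hope that completeness survives when such facts are admitted. One may also hope that the other completeness theorem of classical logic programming, the one for negation as failure [JLL83], carries over to $\mathcal H$.

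The strongest completeness result we know in this setting, due to Ong and Wagner [OW19], settles neither question. It concerns definitional clauses, and shows that for them it makes no difference whether predicates are continuous (which amounts to the finitary semantics), monotonic or arbitrary.

**Contributions:** We show that both hopes fail under the finitary semantics, and that both are fulfilled under the monotonic one.

Our main result locates the point at which completeness is lost. Call a predicate constant applied to zero or more terms a *name*. If names of a type $\pi$ are admitted as head arguments, a sound and complete procedure for the finitary semantics exists if and only if the type $\iota$ of individuals does not occur in $\pi$ (Theorem 5.9). If $\iota$ does occur, one fact of the form `p(X,q(X))`, added to a fixed function-free definitional program, gives a $\Pi^1_1$-complete set of consequences (Theorem 4.6). For $\pi=\iota\to o$ the program is second-order. Consequence for function-free definitional programs is decidable, so a single fact leads from a decidable problem to one that is not even hyperarithmetical.

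Our second result shows that the obstacle is the finitary semantics itself. Call a clause *rigid* if the predicate arguments of its head are distinct variables or expressions without free predicate variables. We give a procedure that is sound and complete for rigid programs of all orders under the monotonic semantics (Theorems 5.3 and 5.6). No such procedure exists for arbitrary heads, or for rigid programs under the standard semantics (Theorem 5.10). The complexity of logical consequence is thus as follows, where "SOL-hard" means at least as hard as second-order validity. The first row is known [CHRW13, OW19].

| Clauses | Finitary | Monotonic | Standard |
|---|---|---|---|
| definitional | r.e. | r.e. | r.e. |
| rigid | $\Pi^1_1$-complete | r.e. | SOL-hard |
| arbitrary heads | $\Pi^1_1$-complete | SOL-hard | SOL-hard |

Our last result concerns $\mathcal H$ without any extension. Under the finitary semantics, the ground atoms refuted by the completion of a fixed second-order program form a $\Pi^1_1$-hard set (Theorem 6.1). Under the monotonic semantics, the completion refutes exactly the queries that fail finitely (Theorem 6.2).

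Section 2 explains the ideas and Section 3 fixes the language. Section 4 proves the main lower bound. Section 5 develops the proof procedure and its limits, and Section 6 treats negation as failure. Sections 7 and 8 discuss related and future work. Three inductive proofs are given in appendices.

## 2 The Lower Bound: an Intuitive Overview

Under the finitary semantics, the fact `profession(engineer)` asserts that some *finite* set of engineers already counts as a profession. It does not say which one, and different models choose sets of different sizes. A program can observe this choice.

**Example 2.1.** Write `Q+Z` for the set `Q` with the element `Z` added, and $\bot$ for the empty set. Consider the program:

```
profession(engineer).
size(z,Q)    :- profession(Q).
size(s(K),Q) :- size(K,Q+Z).
```

In a model in which `profession` is true of a set with at most $k$ elements, the atom $\mathtt{size}(\mathtt s^k(\mathtt z),\bot)$ is true. Hence every finitary model satisfies one of these atoms, although none of them is satisfied by all models. ∎

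In effect, the model chooses a natural number, and the program can confirm any upper bound on it. A logical consequence has to hold for every choice, and this already takes us outside the recursively enumerable sets.

If the fact has an individual parameter, the model chooses a number for each individual, and so it can choose a whole function $g:\omega\to\omega$. The program still sees only upper bounds on finitely many values of $g$. By König's lemma this is enough to test well-foundedness: a tree on $\omega$ has no infinite branch if and only if, for every $g$, the part of the tree below $g$ is finite. The finite sets chosen by the model will also supply the individuals that we use as numerals, so no function symbols are needed.

Under the monotonic semantics no finite set is chosen. The fact only says that every superset of `engineer` is a profession. To derive `profession(E)` from it, we assume `engineer(c)` for a new constant `c` and try to derive `E(c)`. We will see that this rule, applied at all types, is complete.

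## 3 The Language $\mathcal H^+$: Syntax and Semantics

### 3.1 Syntax

We keep the types and expressions of [CHRW13]. A *predicate type* $\pi$ has the form $\rho_1\to\cdots\to\rho_n\to o$ with $n\ge0$, where each *argument type* $\rho_i$ is $\iota$ or a predicate type. We call a type *Boolean* if $\iota$ does not occur in it.

*Positive expressions* are built from variables, individual and predicate constants, and the truth values $\mathsf 0$ and $\mathsf 1$. The constructors are first-order function symbols, application, $\lambda$-abstraction, conjunction and disjunction at every predicate type, equality $\approx$ at type $\iota$, and $\exists$ at every argument type. Expressions of type $\iota$ are ordinary first-order *terms*, and expressions of type $o$ are *formulas*. A *query* is a closed positive formula.

We write $\top$ for $\lambda\bar V.\mathsf 1$ and $\bot$ for $\lambda\bar V.\mathsf 0$. In programs we use Prolog notation and the abbreviations
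$$Q+Z=\lambda Y.\,(Q(Y)\vee Y\approx Z),\qquad N+(X,Z)=\lambda U.\lambda V.\,\bigl(N(U,V)\vee(U\approx X\wedge V\approx Z)\bigr).$$

**Definition 3.1.** A *clause* of $\mathcal H^+$ has the form $p\,A_1\cdots A_n\leftarrow B$, where $p$ is a predicate constant and both sides are positive formulas. It is a *fact* if $B=\mathsf 1$. A *program* is a finite set of clauses. A head argument $A_i$ of predicate type is:

- a *parameter*, if it is a variable that occurs free nowhere else in the head;
- *rigid*, if it has no free predicate variables;
- a *name*, if it has the form $q\,t_1\cdots t_m$, where $m\geq 0$, $q$ is a predicate constant and the $t_j$ are terms.

**Definition 3.2.** A clause or program is *definitional* if all its head arguments of predicate type are parameters. It is *rigid* if each of them is a parameter or is rigid. For a set $\Theta$ of predicate types, a *$\Theta$-program* is one in which each of them is a parameter or a name whose type belongs to $\Theta$.

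Every $\Theta$-program is rigid. A definitional clause can be rewritten as $p\leftarrow E$ with $E$ closed, by turning the terms of the head into equations and binding the variables. The definitional programs are therefore the finite programs of $\mathcal H$.

### 3.2 Semantics

An interpretation has a non-empty domain $D$, ordered by equality, and interprets individual constants and function symbols as usual. The symbol $\approx$ denotes identity. Predicates and tuples are ordered pointwise.

We recall the finitary semantics [CHRW13, Section 5] in uncurried form. The *basic elements* of type $\iota$ are the members of $D$. A predicate of type $\rho_1\to\cdots\to\rho_n\to o$ is a monotonic map from tuples of basic elements to $\{0,1\}$. It is itself *basic* (compact) if there are finitely many tuples, its *generators*, such that it is true exactly of the tuples above one of them. For example, the basic elements of type $\iota\to o$ are the finite sets.

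A predicate constant may denote any predicate of its type. States, abstractions and quantifiers range over basic elements. A predicate $x$ is applied to arbitrary arguments by the rule
$$x\cdot\bar y=1\iff x(\bar b)=1\text{ for some basic }\bar b\sqsubseteq\bar y,$$
and likewise when only some of its arguments are supplied. If $\bar y$ is basic, then $x\cdot\bar y=x(\bar y)$. This is a presentation of the semantics of Scott-continuous predicates [CHRW13, Section 5.3].

In the *monotonic semantics*, a predicate is any monotonic map from tuples of arbitrary elements of its argument types to $\{0,1\}$. In the *standard semantics* it is any map at all. In both, variables range over all elements and application is ordinary application.

**Definition 3.3.** An interpretation is a *model* of a program $P$ if every state that makes the body of a clause of $P$ true also makes its head true. For a query $G$, we write $P\models_f G$, $P\models_m G$ or $P\models_s G$ if $G$ is true in all finitary, all monotonic or all standard models of $P$, respectively.

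For definitional $P$, the relation $P\models_f G$ says that the identity substitution is a correct answer in the sense of [CHRW13].

The finitary and the monotonic semantics share the following properties. Application is monotonic. $\beta$-reduction preserves denotations (for the finitary case see [CHRW13, Section 7.2]). Finally, application distributes over conjunction and disjunction in the function position. In the finitary case this holds because basic predicates are closed under finite joins.

**Example 3.4.** The fact `p(q)` has no minimum model, whatever the type of `q`. In one model `q` is empty and `p` is always true. In another, `q` denotes a basic element $b\ne\bot$ and `p` is true exactly of the elements above $b$. Every interpretation below both of them falsifies the fact. ∎

## 4 The Lower Bound

We use two classical results. First, every recursively enumerable relation on $\omega$ is defined in the least Herbrand model of a first-order definite program over a constant `z` and a unary function symbol `s` [Llo87, Section 9]. Second, there is a uniformly recursive family $(T_e)_{e\in\omega}$ of trees of finite sequences of natural numbers such that
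$$\mathit{WF}=\{e\mid T_e\text{ has no infinite branch}\}$$
is $\Pi^1_1$-complete [Rog67, Chapter 16]. All reductions are many-one.

### 4.1 A Closed Fact

**Proposition 4.1.** *There is a second-order program over `z` and `s`, whose only non-definitional clause is `profession(engineer)`, and whose set of finitary consequences is $\Pi^0_2$-hard.*

*Proof.* Take a first-order program that defines $\mathtt{ok}(e,k)$ to mean that the $e$-th partial recursive function $\varphi_e$ converges on all inputs below $k$. Add the clauses of Example 2.1 and the clause `total(E) :- size(K,⊥), ok(E,K)`. If $\varphi_e$ is total, then $\mathtt{total}(\mathtt s^e(\mathtt z))$ holds in every finitary model, by Example 2.1.

Suppose that $\varphi_e(n)$ diverges. On the domain $\omega$, let `engineer` denote $S=\{0,\dots,n\}$. Let $\mathtt{profession}(Q)$ mean $S\subseteq Q$ and let $\mathtt{size}(k,Q)$ mean $|S\setminus Q|\le k$. Give the first-order program its least model, and let `total` denote $\omega\setminus\{e\}$. This is a model in which the query is false. The result follows because totality is $\Pi^0_2$-complete. ∎

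### 4.2 A Function-Free Test for Well-Foundedness

Fix a recursive function $(c)_i$ such that every finite sequence has the form $(c)_0,\dots,(c)_{m-1}$ for some $c$. The following relations are recursive:

- $\mathtt{entry}(c,i,k)$ holds if $k=(c)_i$;
- $\mathtt{dead}(e,c,m)$ holds if no $\tau\in T_e$ of length $m$ satisfies $\tau(i)<(c)_i$ for all $i<m$.

Take a first-order program that defines them. Remove `s` by repeatedly replacing a subterm `s(t)` with a new variable `X1` and adding `succ(t,X1)` to the body. Call the result $\mathsf A$. By its *intended model* we mean its least model on $\omega$ in which `z` is $0$ and `succ` is the successor relation.

Now replace `succ` by a variable `N` of type $\iota\to\iota\to o$, and give every other predicate of $\mathsf A$ the additional first argument `N`. The program $\mathsf W$ consists of the resulting clauses together with the following:

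```
(1) cover(N,X,z,Q)  :- all(X,Q).
(2) cover(N,X,K1,Q) :- N(K,K1), cover(N,X,K,Q+Z).
(3) check(N,C,z).
(4) check(N,C,X1)   :- N(X,X1), check(N,C,X), entry(N,C,X,K), cover(N,X,K,⊥).
(5) walk(N,E,X)     :- dead(N,E,C,K), check(N,C,K).
(6) walk(N,E,X)     :- all(X, λZ.walk(N+(X,Z),E,Z)).
```

This program is definitional, function-free and second-order. The predicate `all`, of type $\iota\to(\iota\to o)\to o$, has no clauses yet. Intuitively, `all(X,Q)` says that `Q` includes the finite set that the model has chosen for `X`. Clause (6) extends a path `N`, whose points serve as numerals, until it is long enough for clause (5) to succeed.

For $e\in\omega$, put $X_0=\mathtt z$ and define
$$H_e=\mathtt{walk}\bigl(\bot+(X_0,X_1)+\cdots+(X_{e-1},X_e),\,X_e,\,X_e\bigr),$$
$$H_i=\mathtt{all}(X_i,\lambda X_{i+1}.H_{i+1})\qquad(i<e).$$
Let $G_e$ be the query $H_0$. It performs the first $e$ steps of the walk.

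**Lemma 4.2.** *Let $I$ be a finitary model of $\mathsf W$ such that for every $d\in D$ there is a finite set $S_d$ with $I(\mathtt{all})(d,S_d)=1$. If $e\in\mathit{WF}$, then $G_e$ is true in $I$.*

*Proof.* Suppose that $G_e$ is false. Whenever $I(\mathtt{all})\cdot(d,F)=0$, the predicate $F$ is false of some member of $S_d$. Start with $d_0=I(\mathtt z)$. Apply this observation first to $H_0,\dots,H_{e-1}$ and then repeatedly to the body of clause (6). We obtain an infinite sequence $d_0,d_1,\dots$, possibly with repetitions, such that
$$\mathtt{walk}(N_L,d_e,d_L)\text{ is false for all }L\ge e,\quad\text{where }N_L=\{(d_i,d_{i+1})\mid i<L\}.\tag{$*$}$$

If $r(n_1,\dots,n_k)$ holds in the intended model of $\mathsf A$, where $r$ is not `succ`, then $r(N_L,d_{n_1},\dots,d_{n_k})$ holds in $I$ for all sufficiently large $L$. Indeed, take a finite derivation of the former atom and replace each number $n$ in it by $d_n$. Once $L$ exceeds all these numbers, every step becomes an instance of a clause of $\mathsf W$, and every use of `succ` becomes a pair in $N_L$.

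Let $g(i)=|S_{d_i}|$. The sequences $\tau\in T_e$ with $\tau(i)<g(i)$ for all $i<|\tau|$ form a finitely branching tree without an infinite branch. By König's lemma, there is an $m$ such that none of them has length $m$. Choose $c$ with $(c)_i=g(i)$ for $i<m$. Choose $L$ larger than $e$, $m$ and $g(0),\dots,g(m-1)$, and so large that $I$ satisfies
$$\mathtt{dead}(N_L,d_e,d_c,d_m)\qquad\text{and}\qquad\mathtt{entry}(N_L,d_c,d_i,d_{g(i)})\ \text{ for all }i<m.$$

By clauses (1) and (2) and induction on $k\le L$, the atom $\mathtt{cover}(N_L,x,d_k,Q)$ holds whenever $Q$ is finite and $|S_x\setminus Q|\le k$. In particular, $\mathtt{cover}(N_L,d_i,d_{g(i)},\emptyset)$ holds for $i<m$. Clauses (3) and (4) now give $\mathtt{check}(N_L,d_c,d_i)$ for all $i\le m$. Clause (5) gives $\mathtt{walk}(N_L,d_e,d_L)$, which contradicts $(*)$. ∎

**Lemma 4.3.** *If $e\notin\mathit{WF}$, then $\mathsf W$ has a finitary model with a countably infinite domain in which $G_e$ is false. In this model $\mathtt{all}(d,Q)$ means $S_d\subseteq Q$, for certain finite sets $S_d$.*

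*Proof.* Let $\beta$ be an infinite branch of $T_e$. Let $D$ be the disjoint union of sets $D_0,D_1,\dots$, where $|D_0|=1$ and $|D_{i+1}|=\beta(i)+1$. For $d\in D_i$, put $h(d)=i$ and $S_d=D_{i+1}$. Let `z` denote the member of $D_0$, and interpret `all` as stated.

Call a finite relation $N$ *graded* if $h(y)=h(x)+1$ for all $(x,y)\in N$. We make all the remaining predicates true whenever their first argument is not graded. For graded $N$ we define:

- $r(N,x_1,\dots,x_k)$ holds if $r(h(x_1),\dots,h(x_k))$ holds in the intended model of $\mathsf A$;
- $\mathtt{cover}(N,x,k,Q)$ holds if $|S_x\setminus Q|\le h(k)$;
- $\mathtt{check}(N,c,x)$ holds if $\beta(i)<(h(c))_i$ for all $i<h(x)$;
- $\mathtt{walk}(N,y,x)$ holds if $h(y)\ne e$.

These predicates are monotonic in $N$, because subsets of graded relations are graded and the conditions above do not mention $N$. Monotonicity in $Q$ is clear.

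Every head is true when $N$ is not graded, so we verify the clauses for graded $N$. Those that come from $\mathsf A$ hold because $h$ maps `z` to $0$ and $N$ into the successor relation. Clauses (1) and (3) are immediate. Clause (2) holds because adding one element to $Q$ lowers $|S_x\setminus Q|$ by at most one.

If the body of (4) is true, with values $x,c,k$ for `X`, `C`, `K`, then
$$\beta(h(x))+1=|S_x|\le h(k)=(h(c))_{h(x)},$$
which is the one new inequality that the head requires.

For (5) and (6) we may assume that the value of `E` lies in $D_e$. The body of (5) is then false: by its second atom, an initial segment of $\beta$ would be a sequence of the kind that its first atom excludes. The body of (6) is false because $S_x$ is non-empty and $N\cup\{(x,y)\}$ is graded for every $y\in S_x$.

Finally, a downward induction on $i\le e$ shows that $H_i$ is false whenever each $X_j$ with $j\le i$ takes a value in $D_j$. Hence $G_e$ is false. ∎

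### 4.3 Names of Arbitrary Type

It remains to enforce the hypothesis of Lemma 4.2 using a name of any given non-Boolean type. For this purpose we restrict predicates hereditarily to a set of individuals.

Let $Y$ be a variable of type $\iota\to o$. For $E$ of type $\iota$, put $E{\restriction}Y=E$. For $E$ of type $\rho_1\to\cdots\to\rho_n\to o$, put
$$E{\restriction}Y=\lambda V_1\cdots\lambda V_n.\ \Bigl(\bigwedge_{\rho_i=\iota}Y(V_i)\Bigr)\wedge E\,(V_1{\restriction}Y)\cdots(V_n{\restriction}Y).$$
If $E$ denotes $x$ and $Y$ denotes $Q$, this expression denotes the element $x{\restriction}Q$ defined by the same recursion. That is, $(x{\restriction}Q)(\bar a)=1$ if and only if the individuals among $\bar a$ lie in $Q$ and $x\cdot(a_1{\restriction}Q,\dots,a_n{\restriction}Q)=1$. The operation is monotonic in $x$ and in $Q$.

**Lemma 4.4.** *Let $\pi$ be a predicate type.*

1. *For every basic $b$ of type $\pi$ there is a finite $S\subseteq D$ with $b\sqsubseteq b{\restriction}S$.*
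2. *If $\pi$ is not Boolean, then for every finite $S\subseteq D$ there is a basic $b_S$ of type $\pi$ such that, for all finite $Q$, we have $b_S\sqsubseteq b_S{\restriction}Q$ if and only if $S\subseteq Q$.*

Appendix A contains the proof. We also need an upper bound.

**Proposition 4.5.** *For arbitrary programs of $\mathcal H^+$, the relation $P\models_f G$ is $\Pi^1_1$.*

*Proof.* Code an individual by itself, and a basic predicate by a finite set of tuples of codes of its generators. Given an interpretation $I$, form a many-sorted structure whose sorts are the codes of the finitely many types involved in $P$ and $G$. Equip it with the membership relations and with the functions and relations of $I$.

By induction on types and expressions, the statements "$b\sqsubseteq b'$" and "$E$ is true of $\bar b$ in state $s$" are first-order in this structure. In the case of application, note that $b$ lies below a predicate exactly when that predicate is true of the generators of $b$. Hence a first-order sentence, computable from $P$ and $G$, says that the predicates of $I$ are monotonic, that $I$ is a model of $P$, and that $G$ is false.

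A countable elementary substructure contains all components of each of its codes, since these are finite in number. It is also closed under forming finite sets of tuples. It is therefore the structure of an interpretation with a countable domain. So $P\not\models_f G$ holds if and only if some interpretation on $\omega$, or on a finite initial segment of $\omega$, satisfies an arithmetical condition. This is a $\Sigma^1_1$ statement. ∎

**Theorem 4.6 (Lower Bound).** *Let $\pi$ be a predicate type in which $\iota$ occurs. There is a function-free program $P_\pi$ whose only non-definitional clause is the fact `p(X,q(X))`, with `q(X)` of type $\pi$, such that $\{G\mid P_\pi\models_f G\}$ is $\Pi^1_1$-complete. For $\pi=\iota\to o$ the program is second-order.*

*Proof.* Let $P_\pi$ consist of $\mathsf W$ and the two clauses:

```
p(X,q(X)).
all(X,Y) :- p(X, q(X)↾Y).
```

By Proposition 4.5, it suffices to show that $P_\pi\models_f G_e$ if and only if $e\in\mathit{WF}$.

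Let $e\in\mathit{WF}$, let $I$ be a finitary model of $P_\pi$, and let $d\in D$. By the fact, $I(\mathtt p)(d,b)=1$ for some basic $b\sqsubseteq I(\mathtt q)(d)$. Lemma 4.4(1) gives a finite $S$ with
$$b\sqsubseteq b{\restriction}S\sqsubseteq I(\mathtt q)(d){\restriction}S.$$
The second clause then yields $\mathtt{all}(d,S)$. By Lemma 4.2, $G_e$ is true in $I$.

Let $e\notin\mathit{WF}$, and take the model of Lemma 4.3. Using Lemma 4.4(2), let $\mathtt q(d)$ denote $b_{S_d}$ and let $\mathtt p(d,b)$ mean $b_{S_d}\sqsubseteq b$. The fact holds. The body of the second clause is true of $d$ and $Q$ exactly when $S_d\subseteq Q$, so that clause holds too. We have a model of $P_\pi$ in which $G_e$ is false. ∎

Restricting attention to Herbrand models does not avoid this lower bound if the Herbrand universe is infinite. The program mentions one individual constant and no function symbols, so the countermodels above can be transported to any countably infinite universe.

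## 5 Proof Procedure

In Sections 5.1 to 5.3, $P$ is a rigid program. The language is countable and has infinitely many constants of every argument type.

### 5.1 Refutations

A *node* is a finite set of signed queries. We read $+A$ as the assumption $A$ and $-A$ as the goal clause $\leftarrow A$. Given a set of signed queries, $\equiv$ is the congruence on closed terms generated by its equations $+(t\approx u)$.

Let $A$ and $E$ be closed expressions of the same predicate type. A *separation of $A$ from $E$* is a set of two signed queries $\{+A\,\bar c,\ -E\,\bar c\}$, where $\bar c$ is a list of distinct constants. It asserts that $\bar c$ is a counterexample to the inclusion of $A$ in $E$.

**Definition 5.1.** Each of the following rules applies to a node that contains the indicated queries, and offers finitely many *alternatives*. Here $\bar E$ is a possibly empty list of arguments, and a constant is *new* if it occurs neither in $P$ nor in the node.

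1. $+\mathsf 0$ and $-\mathsf 1$ have no alternatives.
2. $-(t\approx u)$, where $t\equiv u$, has no alternatives.
3. $\pm(\lambda V.E)\,E_1\,\bar E$ has the alternative $\{\pm E\{V/E_1\}\,\bar E\}$.
4. $+(E'\wedge E'')\,\bar E$ has the alternative $\{+E'\bar E,+E''\bar E\}$, and $-(E'\vee E'')\,\bar E$ has the alternative $\{-E'\bar E,-E''\bar E\}$.
5. $+(E'\vee E'')\,\bar E$ has the alternatives $\{+E'\bar E\}$ and $\{+E''\bar E\}$, and $-(E'\wedge E'')\,\bar E$ has the alternatives $\{-E'\bar E\}$ and $\{-E''\bar E\}$.
6. Let $X$ be an individual variable. Then $+\exists X\,E$ has the alternative $\{+E\{X/c\}\}$ with $c$ new. For each closed term $t$ there is a rule that gives $-\exists X\,E$ the alternative $\{-E\{X/t\}\}$.
7. For a predicate variable $Q$, $\pm\exists Q\,E$ has the alternative $\{\pm E\{Q/\top\}\}$.
8. *(Mating)* Suppose the node contains $+p\,A_1\cdots A_n$ and $-p\,E_1\cdots E_n$, with $A_i\equiv E_i$ at all positions of type $\iota$. For each position $i$ of predicate type there is one alternative, a separation of $A_i$ from $E_i$ by new constants.
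9. *(Resolution)* Suppose the node contains $-p\,E_1\cdots E_n$, and let $p\,A_1\cdots A_n\leftarrow B$ be a clause of $P$. Let $\theta$ map the free individual variables of the clause to closed terms, each parameter $A_i$ to $E_i$, and all other free predicate variables to $\top$. Suppose that $A_i\theta\equiv E_i$ at all positions of type $\iota$. The alternatives are $\{-B\theta\}$ and, for each rigid argument $A_i$, a separation of $A_i\theta$ from $E_i$ by new constants.

A node is *refutable* if some rule applies to it such that the union of the node with each alternative is refutable. This definition is inductive, and its base case is a rule without alternatives. We write $P\vdash G$ if $\{-G\}$ is refutable.

A refutation is a finite tree whose correctness can be checked effectively. Hence $\vdash$ is recursively enumerable.

**Example 5.2.** Let $P$ consist of `profession(engineer)` and `tweeter(X) :- engineer(X)`. Resolution gives $-\mathtt{profession}(\mathtt{tweeter})$ the alternatives $\{-\mathsf 1\}$ and $\{+\mathtt{engineer}(c),-\mathtt{tweeter}(c)\}$. Rule 1 refutes the first. In the second, resolution adds $-\mathtt{engineer}(c)$, and mating ends the refutation.

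If the program merely listed the same persons as engineers and as tweeters, there would be no refutation. This is correct, since a model may contain a further engineer who does not tweet. ∎

### 5.2 Soundness

**Theorem 5.3 (Soundness).** *If $P$ is rigid and $P\vdash G$, then $P\models_m G$ and $P\models_f G$.*

*Proof.* Fix either semantics. Call a node *satisfiable* if some model of $P$ makes its $+$ queries true and its $-$ queries false. We show that if a rule applies to a satisfiable node, then the node remains satisfiable after adding a suitable alternative. It follows that no satisfiable node is refutable.

For rules 1 to 6 this is immediate from the properties listed in Section 3.2. Rule 7 follows because $\exists Q\,E$ and $(\lambda Q.E)\,\top$ have the same value.

In rule 8, $p\,\bar A$ is true, $p\,\bar E$ is false, and the individual arguments agree. By monotonicity, there is a position $i$ at which the value of $A_i$ is not below that of $E_i$. Choose a tuple on which the former is true and the latter false, and let the new constants denote its components.

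For rule 9, let $\bar V$ list the free variables of the clause. In a model, the value of $\lambda\bar V.B$ lies below that of $\lambda\bar V.\,p\,\bar A$. Applying both to $\bar V\theta$ and $\beta$-reducing shows that either $B\theta$ is false or $(p\,\bar A)\theta$ is true. In the first case we add $-B\theta$. In the second we argue as for rule 8. The position found cannot be that of a parameter, because there $A_i\theta=E_i$. ∎

### 5.3 Completeness

Call a possibly infinite set $\mathcal S$ of signed queries *saturated* if, whenever a rule applies to it, it includes one of the alternatives, for some choice of the constants that the rule requires to be new. In particular, no rule without alternatives applies to $\mathcal S$.

Every irrefutable node is contained in a saturated set. To see this, list the countably many rule instances so that each appears infinitely often. Go through the list, and whenever the current instance applies, add an alternative that keeps the node irrefutable. The union of the resulting chain is saturated, since the conditions for applying an instance depend on finitely many queries.

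Fix a saturated set $\mathcal S$. Let $D$ be the set of classes $[t]$ of closed terms under $\equiv$, with the canonical interpretation of individual constants and function symbols. To each closed expression $E$ we attach two sets $E^+$ and $E^-$ of elements of the monotonic semantics over $D$. Put $v(+)=1$ and $v(-)=0$.

- For a term $t$, let $t^+=t^-=\{[t]\}$.
- For $E$ of predicate type and a sign $\sigma$, let $x\in E^\sigma$ if $x(x_1,\dots,x_n)=v(\sigma)$ whenever $\sigma\,E\,E_1\cdots E_n\in\mathcal S$ and $x_i\in E_i^\sigma$ for all $i$.

This is a recursion on types. Each $E^+$ is closed upwards and each $E^-$ is closed downwards.

Define an interpretation $M$ by making each predicate constant false only where it has to be:
$$M(p)(\bar x)=0\iff\text{there is }-p\,E_1\cdots E_n\in\mathcal S\text{ with }x_i\in E_i^-\text{ for all }i.$$
Since the sets $E_i^-$ are closed downwards, $M(p)$ is monotonic.

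**Lemma 5.4.**

1. *For every constant $c$, we have $M(c)\in c^+\cap c^-$.*
2. *If $\mathcal S$ includes a separation of $A$ from $E$, then $A^+\cap E^-=\emptyset$.*

*Proof.* We prove both statements together by induction on the type. Statement 1 is trivial at type $\iota$.

For statement 2, let the separation use the constants $\bar c$, and suppose that $x\in A^+\cap E^-$. By statement 1 at the argument types, $x(M(\bar c))$ equals both $1$ and $0$, which is impossible.

For statement 1, let $p$ be a predicate constant. By definition, $M(p)\in p^-$. Let $+p\,\bar A\in\mathcal S$ and $x_i\in A_i^+$ for all $i$, and suppose that $M(p)(\bar x)=0$. Then there is $-p\,\bar E\in\mathcal S$ with $x_i\in E_i^-$ for all $i$. At positions of type $\iota$ we have $[A_i]=x_i=[E_i]$, so the mating rule applies. Thus $\mathcal S$ includes a separation of some $A_i$ from $E_i$. This contradicts statement 2 at the type of $x_i$. ∎

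**Lemma 5.5.** *Let $E$ be a positive expression, $\sigma$ a sign and $s$ a state. Let $\theta$ map each free variable $V$ of $E$ to a closed expression, with $s(V)\in(V\theta)^\sigma$. Then $[\![E]\!]_s(M)\in(E\theta)^\sigma$.*

Appendix B contains the proof.

**Theorem 5.6 (Completeness).** *If $P$ is rigid and $P\models_m G$, then $P\vdash G$.*

*Proof.* Suppose that $\{-G\}$ is irrefutable. Take a saturated set $\mathcal S$ that contains $-G$, and let $M$ be as above. By Lemma 5.5, $G$ is false in $M$. We show that $M$ is a model of $P$.

Let $p\,\bar A\leftarrow B$ be a clause whose head is false in a state $s$, and put $x_i=[\![A_i]\!]_s(M)$. By the definition of $M$, there is $-p\,\bar E\in\mathcal S$ with $x_i\in E_i^-$ for all $i$. Let $\theta$ map each individual variable $X$ to a member of the class $s(X)$, each parameter $A_i$ to $E_i$, and the remaining predicate variables to $\top$.

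By rules 3 and 1, $\mathcal S$ contains no query of the form $-\top\,\bar F$, so $\top^-$ contains every element of its type. Hence $s(V)\in(V\theta)^-$ for all free variables of the clause. At positions of type $\iota$ we have $[A_i\theta]=x_i=[E_i]$, so the resolution rule applies.

A rigid argument $A_i$ has only individual free variables, and for these the two signs impose the same condition. Lemma 5.5 therefore gives $x_i\in(A_i\theta)^+$. By Lemma 5.4(2), $\mathcal S$ includes no separation of $A_i\theta$ from $E_i$. The only remaining alternative is $-B\theta\in\mathcal S$. By Lemma 5.5, $B$ is false in $s$, as required. ∎

### 5.4 Names of Boolean Type

For names of Boolean type, the monotonic countermodel can be made finitary. Associate with each element $x$ of the finitary semantics an element $x^*$ of the monotonic semantics over the same domain. For individuals let $d^*=d$, and for predicates let
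$$x^*(\bar y)=1\iff x(\bar b)=1\text{ for some basic }\bar b\text{ with }\bar b^*\sqsubseteq\bar y.$$
The map $x\mapsto x^*$ is monotonic. For a state $s$, put $s^*(V)=s(V)^*$.

**Lemma 5.7.** *Let $M$ be a monotonic interpretation. Let $I$ be the finitary interpretation with the same domain, individual constants and functions, and with $I(p)(\bar b)=M(p)(\bar b^*)$. Then, for every positive expression $E$ and every finitary state $s$,*
$$[\![E]\!]_s(I)^*\sqsubseteq[\![E]\!]_{s^*}(M).$$

Appendix C contains the proof.

**Proposition 5.8.** *Let all types in $\Theta$ be Boolean, and let $P$ be a $\Theta$-program. If $P\models_f G$, then $P\models_m G$.*

*Proof.* Let $M$ be a monotonic model of $P$ in which $G$ is false, and let $I$ be as in Lemma 5.7. By that lemma, $G$ is false in $I$.

A Boolean type denotes a finite lattice, all of whose elements are basic. By induction, the two semantics coincide at Boolean types and $*$ is the identity there. A name of Boolean type therefore has the same value in $I$ and in $M$.

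It follows that every head argument, whether a term, a parameter or a name, has a basic value $a$ under $I$ and $s$, and the value $a^*$ under $M$ and $s^*$. So each head has the same truth value in the two settings. By Lemma 5.7, a body that is true in the first setting is true in the second. Hence $I$ is a model of $P$. ∎

**Theorem 5.9 (Dichotomy).** *Let $\Theta$ be a set of predicate types. If all of them are Boolean, then $P\models_f G$ is equivalent to $P\vdash G$ for every $\Theta$-program $P$ and every query $G$. Otherwise some function-free $\Theta$-program has a $\Pi^1_1$-complete set of finitary consequences, and no effective procedure is sound and complete for it.*

*Proof.* The first statement follows from Proposition 5.8 and Theorems 5.6 and 5.3. The second follows from Theorem 4.6. ∎

### 5.5 Beyond Rigid Programs and Monotonic Models

Neither rigidity nor monotonicity can be dropped from Theorem 5.6, even if the procedure is changed.

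**Theorem 5.10.** *Second-order validity reduces to each of the following:*

1. *the relation $\models_m$ for programs with a single non-rigid clause;*
2. *the relation $\models_s$ for rigid programs.*

*Proof.* Consider first-order structures with a unary relation `u` and a binary relation `in`. Call such a structure *full* if every subset of `u` has the form $\{x\in\mathtt u\mid\mathtt{in}(x,w)\}$ for some $w$.

From a second-order sentence $\varphi$ one can compute a first-order sentence $\psi$ that has a full model if and only if $\varphi$ is not valid. This is the classical reduction of Hintikka [Hin55]: `u` carries the domain of $\varphi$ together with copies of the required finite powers of it, and the relation quantifiers of $\neg\varphi$ become quantifiers over $w$.

Add to $\psi$ an axiom saying that `out` is the complement of `in`. Skolemize, and write the result as a set of implications $A_1\wedge\cdots\wedge A_k\to B_1\vee\cdots\vee B_l$ between atoms. Represent each of them by the rigid clause
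$$\mathtt{holds}(B_1\vee\cdots\vee B_l)\leftarrow A_1\wedge\cdots\wedge A_k,$$
where `holds` has type $o\to o$. Add the fact `every(⊤)`, where `every` has type $(\iota\to o)\to o$. Let `Miss` abbreviate
$$\lambda W.\,\exists X\,\Bigl(\mathtt u(X)\wedge\bigl((Y(X)\wedge\mathtt{out}(X,W))\vee(Z(X)\wedge\mathtt{in}(X,W))\bigr)\Bigr).$$
For statement 1, add the clause:

```
holds(∃X (Y(X) ∧ Z(X))) :- every(Miss).
```

For statement 2, add instead the rigid clauses:

```
none(⊥).
holds(0) :- none(Y ∧ Z), every(Miss).
```

We claim that in both cases `holds(0)` is a consequence if and only if $\psi$ has no full model.

Take a model in which `holds(0)` is false. It satisfies the implications, and hence $\psi$. Let $Y\subseteq\mathtt u$ and $Z=\mathtt u\setminus Y$. If no $w$ represented $Y$, then `Miss` would denote $\top$, and the last clause would yield `holds(0)`. So the structure is full.

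Conversely, take a full model of the implications. Let `holds` be the identity, let `every` be true only of $\top$, and in case 2 let `none` be true only of $\bot$. Only the last clause needs checking, and only for disjoint $Y$ and $Z$. But then `Miss` is false of any $w$ that represents $Y\cap\mathtt u$, so the body is false. ∎

## 6 Negation as Failure

We now return to definitional programs. Fix such a program $P$, written with clauses $p\leftarrow E$, and a query $G$. A *model of the completion* [Cla78] is an interpretation that satisfies two conditions on the symbols of $P$ and $G$:

- The individual constants and function symbols satisfy Clark's equality theory. That is, they denote injections with disjoint ranges, and no term equals one of its proper subterms.
- Each predicate constant $p$ denotes the join of the values of the bodies of its clauses.

For first-order definite programs, a ground atom is false in all models of the completion if and only if it has a finitely failed SLD-tree [JLL83]. In particular, these atoms are recursively enumerable.

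**Theorem 6.1.** *There is a definitional second-order program over `z` and `s`, with only one higher-order predicate, for which the set of ground atoms that are false in all finitary models of the completion is $\Pi^1_1$-hard.*

*Proof.* We begin with the clauses:

```
any(X).
below(z,Q).
below(s(X),Q) :- Q(X), below(X,Q).
std(X)        :- below(X,any).
```

In a finitary model of the completion, `std` is true only of values of numerals. Indeed, $\mathtt{std}(d)$ implies $\mathtt{below}(d,Q)$ for some finite $Q$. If $d$ were not the value of a numeral, the completion would give elements $d_1,d_2,\dots$ of $Q$ with $d=\mathtt s(d_1)$ and $d_i=\mathtt s(d_{i+1})$. Two of them would coincide, contrary to the equality theory.

Next take a register machine that has, besides the usual instructions, one that places an arbitrary natural number in a register. On input $e$, the machine maintains a code for a sequence $\tau$, initially empty. If $\tau\notin T_e$ it halts. Otherwise it appends an arbitrary number to $\tau$ and repeats. It has an infinite run on input $e$ if and only if $e\notin\mathit{WF}$.

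Give each instruction a predicate with one argument per register. For an instruction `a` with successors `b` and `c`, add the following clauses, in which only the register concerned is displayed:

```
a(..X..)    :- b(..s(X)..).           (increment)
a(..z..)    :- b(..z..).              (test, zero case)
a(..s(X)..) :- c(..X..).              (test, decrement case)
a(..X..)    :- std(Y), b(..Y..).      (arbitrary number)
```

The halting instruction has no clauses. Configurations now correspond to ground atoms. Let $F_e$ be the atom for the initial configuration on input $e$.

In a finitary model of the completion, every true configuration has a true successor configuration. This follows from the equality theory and the property of `std`. So if $F_e$ is true in such a model, the machine has an infinite run.

Conversely, work on the domain $\omega$. Make true exactly the configurations from which there is an infinite run. Let `any` and `std` be always true, and let $\mathtt{below}(n,Q)$ mean $\{0,\dots,n-1\}\subseteq Q$. This is a finitary model of the completion. Thus $F_e$ is false in all such models if and only if $e\in\mathit{WF}$. ∎

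Once again the monotonic semantics restores completeness. Say that $G$ *fails finitely* if $\{+G\}$ is refutable using the $+$ cases of rules 1 and 3 to 7, together with the following two rules:

10. $+p\,\bar E$ has one alternative $\{+E\,\bar E\}$ for each clause $p\leftarrow E$.
11. A node whose equations are inconsistent with the equality theory has no alternatives.

The constants introduced by rule 6 are not subject to the equality theory. They play the part of logic variables, and the condition in rule 11 is decided by unification [Cla78].

**Theorem 6.2.** *Let $P$ be a definitional program of any order. A query $G$ is false in all monotonic models of the completion if and only if it fails finitely.*

*Proof.* Rules 10 and 11 are sound for models of the completion, so one direction follows as in Theorem 5.3.

Suppose that $G$ does not fail finitely. As in Section 5.3, extend $\{+G\}$ to a set $\mathcal S$ that is saturated for the present rules. By rule 11 and first-order compactness, some structure $D$ satisfies the equality theory and all equations in $\mathcal S$. For a closed term $t$, let $t^+$ contain just its value in $D$. Define $E^+$ at predicate types as before, and put
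$$M(p)(\bar x)=1\iff\text{there is }+p\,A_1\cdots A_n\in\mathcal S\text{ with }x_i\in A_i^+\text{ for all }i.$$
Then $M(p)$ is monotonic and belongs to $p^+$. The proof of Lemma 5.5 for the sign $+$ applies unchanged, so $G$ is true in $M$.

Suppose that $M(p)(\bar x)=1$, with witness $+p\,\bar A$. By rule 10, $+E\,\bar A\in\mathcal S$ for some clause $p\leftarrow E$. By Lemma 5.5, the value of $E$ is true of $\bar x$. Hence $M\sqsubseteq T_P(M)$, where $T_P$ is the immediate consequence operator on the complete lattice of monotonic interpretations over $D$.

This operator is monotonic, so by the Knaster–Tarski theorem it has a fixed point above $M$. That fixed point is a model of the completion in which $G$ is true. ∎

## 7 Related Work

**Definitional programs.** The restriction on heads is due to Wadge [Wad91]. Bezem [Bez99, Bez01] gives syntactic criteria under which the ground-term semantics of a typed program is extensional. These works ask when a program has a distinguished extensional model, whereas we ask when its consequences can be enumerated. Cathcart Burn, Ong and Ramsay [COR18] relate the standard and the monotonic semantics of higher-order Horn clauses. Ong and Wagner [OW19] prove refutational completeness modulo compact theories, as well as independence of the choice of semantics. In both papers, heads have only variables as arguments. For the theory of pure equality, Theorem 5.6 extends completeness to rigid heads. Theorems 4.6 and 5.10 show that the independence does not extend.

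**Tableaux.** Brown and Smolka [BS10] prove completeness, with respect to standard models, for a fragment of type theory that has higher-order constants but restricts quantification and equality to base types. Our rule 8 is a one-sided version of their mating and functional extensionality rules. The sets $E^+$ and $E^-$ adapt the possible-values method that they use, which goes back to Takahashi and Prawitz. Rigid programs combine closed higher-order assertions, as in [BS10], with clauses quantified over predicates, as in [OW19]. Each feature alone admits a procedure that is complete for standard models. By Theorem 5.10, their combination does not.

**Intensional languages.** HiLog [CKW93] admits names in heads and compares them as names. Deriving an inclusion by introducing a new constant and a temporary assumption is familiar from $\lambda$Prolog [MNPS91]. Here that step is read classically, and it is justified by extensional models.

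**Recursion theory.** It is classical that quantification over finite sets, as in weak second-order logic, makes validity $\Pi^1_1$-complete. Bounding the branching of a tree and applying König's lemma is also a standard device. The point of Theorem 4.6 is that the same complexity arises from one positive fact, without negation or function symbols, and at every non-Boolean type. The machines in Theorem 6.1 come from the theory of countable nondeterminism [AP86]. Blair [Bla82] established the same degree of unsolvability for greatest fixed points of first-order programs over the Herbrand universe. What is new is that the predicate `below` makes the bound hold over *all* finitary models of the completion. A sound procedure for constructive negation in this paradigm is given in [CR14].

## 8 Future Work

The procedure of Section 5 works with closed expressions and does not compute answers. Lifting it to queries with free variables will require a richer notion of answer than the basic expressions of [CHRW13]. For instance, the natural answer to `profession(R)` is `engineer`, and no particular finite set can replace it.

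It would also be useful to classify the non-rigid heads under the monotonic semantics. Theorem 5.10 shows that some of them destroy completeness, but it does not identify all those that do.

## References

[AP86] K. R. Apt and G. D. Plotkin. Countable nondeterminism and random assignment. *Journal of the ACM* 33(4), 1986.

[Bez99] M. Bezem. Extensionality of simply typed logic programs. *ICLP*, 1999.

[Bez01] M. Bezem. An improved extensionality criterion for higher-order logic programs. *CSL*, 2001.

[Bla82] H. A. Blair. The recursion-theoretic complexity of the semantics of predicate logic as a programming language. *Information and Control* 54, 1982.

[BS10] C. E. Brown and G. Smolka. Analytic tableaux for simple type theory and its first-order fragment. *Logical Methods in Computer Science* 6(2), 2010. arXiv:1004.1947.

[CHRW13] A. Charalambidis, K. Handjopoulos, P. Rondogiannis and W. W. Wadge. Extensional higher-order logic programming. *ACM Transactions on Computational Logic* 14(3), 2013. Section numbers refer to arXiv:1106.3457.

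[CKW93] W. Chen, M. Kifer and D. S. Warren. HiLog: a foundation for higher-order logic programming. *Journal of Logic Programming* 15(3), 1993.

[Cla78] K. L. Clark. Negation as failure. In *Logic and Data Bases*, Plenum, 1978.

[COR18] T. Cathcart Burn, C.-H. L. Ong and S. J. Ramsay. Higher-order constrained Horn clauses for verification. *POPL*, 2018.

[CR14] A. Charalambidis and P. Rondogiannis. Constructive negation in extensional higher-order logic programming. *KR*, 2014.

[Hin55] J. Hintikka. Reductions in the theory of types. *Acta Philosophica Fennica* 8, 1955.

[JLL83] J. Jaffar, J.-L. Lassez and J. W. Lloyd. Completeness of the negation as failure rule. *IJCAI*, 1983.

[Llo87] J. W. Lloyd. *Foundations of Logic Programming*. Second edition, Springer, 1987.

[MNPS91] D. Miller, G. Nadathur, F. Pfenning and A. Scedrov. Uniform proofs as a foundation for logic programming. *Annals of Pure and Applied Logic* 51, 1991.

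[OW19] C.-H. L. Ong and D. Wagner. HoCHC: a refutationally complete and semantically invariant system of higher-order logic modulo theories. *LICS*, 2019. arXiv:1902.10396.

[Rog67] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[Wad91] W. W. Wadge. Higher-order Horn logic programming. *International Symposium on Logic Programming*, 1991.

## A Proof of Lemma 4.4

Both statements are proved by induction on $\pi=\rho_1\to\cdots\to\rho_n\to o$.

*Statement 1.* The element $b$ has finitely many generators. Choose a finite $S$ that contains all their individual components and satisfies $a\sqsubseteq a{\restriction}S$ for all their predicate components $a$. This is possible by the induction hypothesis and monotonicity in $S$. Then $b{\restriction}S$ is true of every generator of $b$. Since $b{\restriction}S$ is monotonic, $b\sqsubseteq b{\restriction}S$.

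*Statement 2.* There are two cases.

*Case 1: some $\rho_i$ is $\iota$.* Let $b_S$ be true of a tuple when all its individual components lie in $S$. This predicate is basic, since it is generated by those finitely many of these tuples whose predicate components are $\bot$. The predicate $b_S{\restriction}Q$ is true of a tuple exactly when its individual components lie in $S\cap Q$. So $b_S\sqsubseteq b_S{\restriction}Q$ if and only if $S\subseteq Q$.

*Case 2: no $\rho_i$ is $\iota$.* Then some $\rho_i$ is a non-Boolean predicate type. Let $c$ be the element that the induction hypothesis provides for $\rho_i$ and $S$. Let $b_S$ have a single generator, with $c$ at position $i$ and $\bot$ elsewhere. The predicate $b_S{\restriction}Q$ is true of this generator exactly when $c\sqsubseteq c{\restriction}Q$, that is, when $S\subseteq Q$. ∎

## B Proof of Lemma 5.5

We use structural induction on $E$. For a closed formula $F$, the condition $x\in F^\sigma$ says that $x=v(\sigma)$ if $\sigma F\in\mathcal S$.

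*Terms, variables and constants.* A term $t$ has the value $[t\theta]$. Predicate variables are covered by the hypothesis, and predicate constants by Lemma 5.4(1). The cases of $\mathsf 0$ and $\mathsf 1$ follow from rule 1.

*Equations.* If $+(t\theta\approx u\theta)\in\mathcal S$, the two terms have the same value. If $-(t\theta\approx u\theta)\in\mathcal S$, their values differ, by rule 2.

*Application.* Let $E=E'E''$. Suppose that $\sigma\,(E'\theta)(E''\theta)\,\bar F\in\mathcal S$ and $x_i\in F_i^\sigma$ for all $i$. By the induction hypothesis, the values $y'$ of $E'$ and $y''$ of $E''$ lie in $(E'\theta)^\sigma$ and $(E''\theta)^\sigma$. Hence $y'(y'',\bar x)=v(\sigma)$.

*Abstraction.* Let $E=\lambda V.E'$. Suppose that $\sigma\,(E\theta)\,F_1\cdots F_n\in\mathcal S$ and $x_i\in F_i^\sigma$ for all $i$. Let $\theta'$ extend $\theta$ by $V/F_1$. By rule 3, $\sigma\,(E'\theta')\,F_2\cdots F_n\in\mathcal S$. The induction hypothesis for $E'$, $s[x_1/V]$ and $\theta'$ shows that the value of $E$ at $\bar x$ is $v(\sigma)$.

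*Conjunction and disjunction.* These are evaluated pointwise. In the cases of rule 4, $\mathcal S$ contains the signed queries for both components, and both components take the value $v(\sigma)$. In the cases of rule 5 this holds for one component, which suffices.

*Quantification over individuals.* Let $E=\exists X\,E'$ and $\sigma E\theta\in\mathcal S$. If $\sigma$ is $+$, rule 6 supplies a constant, whose value is a witness by the induction hypothesis. If $\sigma$ is $-$, then $\mathcal S$ contains $-E'\theta\{X/t\}$ for every closed term $t$. Every element of $D$ is the value of such a term, so there is no witness.

*Quantification over predicates.* Let $E=\exists Q\,E'$ and $\sigma E\theta\in\mathcal S$. By rule 7, $\sigma E'\theta\{Q/\top\}\in\mathcal S$. If $\sigma$ is $+$, the greatest predicate belongs to $\top^+$ and is a witness by the induction hypothesis. If $\sigma$ is $-$, rules 3 and 1 show that every predicate belongs to $\top^-$. By the induction hypothesis, none is a witness. ∎

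## C Proof of Lemma 5.7

Terms have the same value in both interpretations. For a finitary predicate $x$ and a monotonic predicate $y$, the definition of $*$ gives
$$x^*\sqsubseteq y\iff y(\bar b^*)=1\text{ for all basic }\bar b\text{ with }x(\bar b)=1.$$
We verify the condition on the right by structural induction on $E$.

For predicate constants it is the definition of $I$, and for variables it follows from the definition of $s^*$. The cases of $\mathsf 0$, $\mathsf 1$, equations, conjunctions and disjunctions are immediate.

For $\lambda V.E'$ and $\exists V\,E'$, we apply the induction hypothesis to $E'$ in the state $s[b/V]$, where $b$ is the first argument or the witness, respectively. Here we use that $s[b/V]^*=s^*[b^*/V]$.

Finally, let $E=E'E''$, and suppose that $[\![E]\!]_s(I)$ is true of $\bar b$. Then $[\![E']\!]_s(I)$ is true of $(a,\bar b)$ for some basic $a\sqsubseteq[\![E'']\!]_s(I)$. By the induction hypothesis, $[\![E']\!]_{s^*}(M)$ is true of $(a^*,\bar b^*)$, and
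$$a^*\sqsubseteq[\![E'']\!]_s(I)^*\sqsubseteq[\![E'']\!]_{s^*}(M).$$
By monotonicity, $[\![E]\!]_{s^*}(M)$ is true of $\bar b^*$. ∎
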